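\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Dist}{\mathrm{Dist}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Critical dimensions for plug-in and robust investment strategies under convex constraints in a stochastic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine when an investor who treats estimated parameters as true can be outperformed at every value of those parameters. The market price of risk is linear in $k$ unknown coefficients, with observed predictors that are independent of the return shocks and have a non-degenerate density. Volatility is known, the estimate is Gaussian with known covariance, and portfolios lie in an arbitrary closed convex set with more than one point. Strategies are ranked by their expected certainty-equivalent rate of return, which amounts to expected logarithmic utility at unit risk aversion. When the estimate is held fixed, the plug-in strategy is dominated exactly when $k\geq3$ for an unbounded constraint, and exactly when $k\geq5+\nu$ for a bounded one. Here $\nu=1$ unless all extreme portfolios have the same volatility, in which case $\nu$ is the least positive dimension of a face of the constraint set. With $n$ stocks, isotropic unimodal predictors and an isotropic estimate, the homothetic robust strategy with an explicit data-driven ambiguity aversion dominates under all these constraints at once if $k\geq n+5$, and this bound is sharp. When the estimate is updated continuously and all adapted strategies compete, the critical dimension is three for unbounded constraints and four for bounded ones, under a non-degeneracy condition met by Ornstein--Uhlenbeck predictors.
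\end{abstract}

\section{Introduction}

Expected returns have to be estimated. The simplest way of using an estimate is to insert it into the strategy that would be optimal if it were exact, and the cost of this plug-in approach is well documented \citep{KZ,DV}. Two remedies are common. One is robust control \citep{AHS,Maenhout}, in which the investor guards against distortions of her reference model. The other is to constrain the portfolio, which can itself act as a form of shrinkage \citep{JM}.

\citet{GS} bring the two remedies together. They solve the homothetic robust investment-consumption problem with closed convex constraints and random coefficients, and compute the utility loss from ignoring model uncertainty. In their numerical experiments, a short-selling ban reduces this loss. The loss is measured with the robust criterion itself, so it is non-negative by construction and depends on a freely chosen ambiguity aversion. This leaves open the question behind the robust approach. Is there a strategy that performs better than the plug-in strategy \emph{whatever the true parameters are}, or do the constraints already exclude such an improvement?

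Without constraints, this is the question of \citet{Stein56} and \citet{JS}, and improvement is possible once three means are estimated. \citet{Jorion} and \citet{KZ} develop the portfolio implications, and \citet{GUW} relate ambiguity aversion to shrinkage. With constraints, the closest works are \citet{DC} and \citet{BNS}, who study static problems without predictors. For a quadratic objective, \citet{BNS} show that the plug-in solution is undominated for a box in dimension at most four, and for a centred ball in every dimension. They expect the same for every compact constraint in every dimension. Critical dimensions other than three are known for other losses \citep{Brown80}; see also \citet{MPW} for a recent admissibility result with up to four parameters in a policy problem.

This paper answers the question for every closed convex constraint in a non-degenerate stochastic environment. The market price of risk is linear in $k$ unknown coefficients, the predictors are independent of the return shocks, and the estimate is Gaussian with known covariance. Performance is the expected certainty-equivalent rate of return. In this setting the plug-in strategy is dominated if and only if $k$ is at least the number in Table \ref{tab}.

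\begin{table}[h]
\centering
\caption{Critical number of unknown coefficients with $n$ stocks. The first column of numbers holds under Assumption \ref{ass:env} and the second under Assumption \ref{ass:learn}.}
\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
Constraint & Fixed estimate & Continuous learning\\ \midrule
Any unbounded set, e.g.\ no short-selling & $3$ & $3$\\
Any bounded set & $5+\nu$ & $4$\\
\quad polytope, e.g.\ no short-selling and no borrowing & $6$ & $4$\\
\quad cap on portfolio volatility & $n+5$ & $4$\\ \bottomrule
\end{tabular}
\end{table}

The integer $\nu\in\{1,\dots,n\}$ is read off from the faces of the constraint set (Definition \ref{def:index}). Thus a bounded constraint postpones Stein's phenomenon in such an environment but never removes it. This applies even to the ball, where the static problem has no Stein phenomenon at all. For polytopes, the threshold of six already appears in a regression with a single predictor.

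We also obtain a foundation for the robust strategy that needs neither a prior nor an attitude towards ambiguity. In the isotropic case, whenever the plug-in strategy with a fixed estimate is dominated, it is dominated by a robust strategy whose ambiguity aversion is computed from the data. If the predictors are also unimodal and $k\geq n+5$, one explicit formula for the ambiguity aversion works for all constraints.

The statistical tools are classical. We use the method of \citet{Blyth}, in the spirit of \citet{Brown71} and \citet{BH}, and the integration by parts of \citet{Stein81}. The new ingredient is the exact rate at which the value of the constrained problem loses curvature when signals are strong. We obtain it from a Steiner-type polynomial, whose degree we identify with the help of the theory of curvature measures \citep{Schneider}. Under learning, the improvement comes from rotating the estimate, and it uses the randomness of the information matrix, as does the ancillarity paradox of \citet{Brown90}.

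Section \ref{sec:problem} sets up the model. Section \ref{sec:main} treats the robust strategy (Theorem \ref{thm:robust}), the classification for a fixed estimate (Theorem \ref{thm:main}) and the classification under learning (Theorem \ref{thm:learn}). Section \ref{sec:special} covers predictive regressions, and Section \ref{sec:concl} concludes.

\section{Statement of the Problem}\label{sec:problem}

In this section, we describe the market, the information available to the investor and the comparison between strategies.

There are $n$ stocks with a known, constant and invertible volatility matrix, traded on $[0,T]$. As in \citet{GS}, a strategy is described by its exposure $p(t)\in\R^n$ to an $n$-dimensional Brownian motion $W$, so that $|p(t)|$ is the volatility of the portfolio. Discounted wealth satisfies
\[
dX(t)=X(t)\,p(t)^\top dY(t),\qquad dY(t)=\theta(t)\,dt+dW(t),
\]
where $Y$ is observed from prices. The exposure must lie in a closed convex set $\Gamma\subset\R^n$, which always has more than one point. The market price of risk is
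\[
\theta(t)=\Psi(t)\beta ,
\]
where $\beta\in\R^k$ is unknown and $\Psi$ is an observed $\R^{n\times k}$-valued process of predictors. The law of $\Psi$ is known and does not depend on $\beta$. At time zero the investor holds an estimate $b\sim\mathcal N(\beta,\Sigma)$, with $\Sigma$ known and positive definite. Under the true measure $\mathbb P_\beta$, the objects $b$, $\Psi$ and $W$ are independent.

We write $\EE[\,\cdot\,]=T^{-1}\int_0^T\E[\,\cdot\,]\,dt$ for the average over time and the environment, and omit the time index inside $\EE$. Throughout, $\EE|\Psi|^2<\infty$, where $|\cdot|$ is the Euclidean norm. The laws of $(b,\Psi,Y)$ under the measures $\mathbb P_\beta$ are then equivalent.

\begin{definition}
Let $\mathcal A$ be the set of $\Gamma$-valued processes $p$ that are progressively measurable for the filtration generated by $(b,\Psi,Y)$ and satisfy $\E_\beta\int_0^T|p|^2dt<\infty$ for all $\beta$. Let $\mathcal A_0$ consist of those that use only $(b,\Psi)$. For a risk aversion $\gamma>0$, set
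\[
J_\beta(p)=\frac1T\,\E_\beta\int_0^T\Big(p(t)^\top\theta(t)-\frac\gamma2|p(t)|^2\Big)dt .
\]
We say that $p$ dominates $q$ if $J_\beta(p)\geq J_\beta(q)$ for all $\beta\in\R^k$, with strict inequality for some $\beta$. It dominates strictly if the inequality is strict for all $\beta$.
\end{definition}

An undominated strategy is what statisticians call admissible. For $\gamma=1$, we have $TJ_\beta(p)=\E_\beta\log(X(T)/X(0))$. For general $\gamma$ and $p\in\mathcal A_0$, the time integral in $J_\beta$ is the logarithm of the power-utility certainty equivalent of $X(T)/X(0)$, given $(b,\Psi)$. The criterion is the continuous-time form of the expected out-of-sample performance used by \citet{KZ}.

For $\eta\geq0$, which may be a function of $b$, define
\begin{equation}\label{eq:robust}
p^\eta(t)=\Proj_\Gamma\Big\{\frac{\Psi(t)b}{\gamma+\eta}\Big\}.
\end{equation}
We call $p^0$ the plug-in strategy and $p^\eta$ the robust strategy with ambiguity aversion $\eta$. Formula \eqref{eq:robust} is that of \citet[Proposition 3.1]{GS} with reference parameter $b$ and ambiguity matrix $\eta I$. The hedging demand is absent because the environment is independent of $W$.

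An investor who keeps learning uses the maximum likelihood estimate
\[
b(t)=\Sigma(t)\Big(\Sigma^{-1}b+\int_0^t\Psi^\top dY\Big),\qquad
\Sigma(t)=\Big(\Sigma^{-1}+\int_0^t\Psi^\top\Psi\,ds\Big)^{-1},
\]
and the updated plug-in strategy $\widehat p(t)=\Proj_\Gamma\{\Psi(t)b(t)/\gamma\}$. Given $\Psi$, the law of $b(t)$ is $\mathcal N(\beta,\Sigma(t))$. By Girsanov's theorem, the likelihood of the observations up to time $t$ is proportional, as a function of $\beta$, to the density of this law at $b(t)$. We compare $p^0$ with all of $\mathcal A_0$, and $\widehat p$ with all of $\mathcal A$.

\begin{assumption}\label{ass:env}
The law of $\Psi$ under $\EE$ has a density $f$ on $\R^{n\times k}$ with $f(\psi)\leq C(1+|\psi|)^{-nk-3}$. Moreover, $f$ is bounded away from zero near some matrix with a non-trivial kernel.
\end{assumption}

The kernel condition is automatic if $k>n$. The assumption allows bounded predictors as well as stationary non-degenerate Gaussian ones.

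Recall that a face of $\Gamma$ is a convex subset $F\subset\Gamma$ which contains every segment of $\Gamma$ whose relative interior meets $F$. The set $\Gamma$ itself is a face.

\begin{definition}\label{def:index}
Let $\Gamma$ be bounded. If its extreme points do not all have the same norm, set $\nu=1$. Otherwise, let $\nu$ be the least positive dimension of a face of $\Gamma$. Define
\[
k_*(\Gamma)=\begin{cases}3,&\Gamma\text{ unbounded},\\ 5+\nu,&\Gamma\text{ bounded},\end{cases}
\qquad\text{and}\qquad \alpha=k_*(\Gamma)-3 .
\]
\end{definition}

We close the section with some conventions. Replacing $(p,\Gamma,\eta)$ by $(\gamma p,\gamma\Gamma,\eta/\gamma)$, \emph{we take $\gamma=1$ in all proofs and auxiliary results}. Replacing $(\beta,\Psi)$ by $(\Sigma^{-1/2}\beta,\Psi\Sigma^{1/2})$ gives $\Sigma=I$ and preserves Assumption \ref{ass:env}. The positive constants $c$ and $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

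Write $P=\Proj_\Gamma$ and $h(\theta)=\max_{p\in\Gamma}(p^\top\theta-|p|^2/2)$. The function $h$ is convex, and $\nabla h=P$ is $1$-Lipschitz. Hence the derivative $P'$ exists almost everywhere, is symmetric, and satisfies $0\leq P'\leq I$. Put
\[
Q(\theta)=\theta^\top P'(\theta)\theta,\qquad
\Phi(x)=\EE\,h(\Psi x),\qquad
D(y,x)=\Phi(y)-\Phi(x)-\nabla\Phi(x)^\top(y-x).
\]
The function $\Phi$ is convex with Lipschitz gradient. The strategy $P(\Psi y)$, for a fixed $y$, has performance $U(y,\beta)=\Phi(y)+\nabla\Phi(y)^\top(\beta-y)$. Consequently,
\begin{equation}\label{eq:gain}
U(y,\beta)-U(x,\beta)=\big(\nabla\Phi(x)-\nabla\Phi(y)\big)^\top(x-\beta)-D(x,y).
\end{equation}
Finally, Stein's identity states that, for $Z\sim\mathcal N(\beta,S)$ and a Lipschitz vector field $w$,
\begin{equation}\label{eq:stein}
\E\big[w(Z)^\top(Z-\beta)\big]=\E\big[\dv(Sw)(Z)\big].
\end{equation}

\section{Main Results}\label{sec:main}

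We begin with an explicit robust strategy that dominates. We then reduce the general question to the curvature of $\Phi$, compute this curvature from the geometry of $\Gamma$, and finally allow for learning.

\subsection{Dominating Robust Strategies}

We call the environment \emph{isotropic} if the law of $\Psi e$ under $\EE$ is the same for all unit vectors $e$. We call it \emph{unimodal} if, in addition, this law has a density $f_1$ that is positive near the origin and non-increasing along every ray from the origin. Independent standard normal entries are an example. Let $\|\Sigma\|$ be the largest eigenvalue of $\Sigma$.

\begin{theorem}\label{thm:robust}
Suppose that the environment is isotropic and unimodal, and that $a:=\tr\Sigma-(n+4)\|\Sigma\|>0$. For $b\neq0$, set
\begin{equation}\label{eq:eta}
\eta(b)=\gamma\bigg[\Big(1+\frac{(n+1)a}{|b|^2}\Big)^{\frac1{n+1}}-1\bigg].
\end{equation}
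Then $p^{\eta(b)}$ strictly dominates $p^0$, for every constraint set $\Gamma$. If $\Sigma$ is a multiple of the identity, the condition $a>0$ reads $k\geq n+5$.
\end{theorem}

\begin{proof}
By isotropy, $\Phi(x)=\phi(|x|)$ with $\phi(r)=\int h(ru)f_1(u)\,du$. Therefore
\[
\phi''(r)=r^{-n-2}\ell(r),\qquad \ell(r)=\int Q(\theta)f_1(\theta/r)\,d\theta .
\]
By unimodality, $\ell$ is non-decreasing. Let $L$ be the linear space parallel to the affine hull of $\Gamma$. On the open set $\operatorname{ri}\Gamma+L^\perp$, the matrix $P'$ is the projection onto $L$. Thus $Q>0$ on a set of positive measure, and $\ell(r)>0$ for large $r$.

For $\tau\in[0,1]$, define $s(r,\tau)>0$ by
\[
s(r,\tau)^{-n-1}=r^{-n-1}+(n+1)a\tau\,r^{-n-3}.
\]
It increases in $r$ and decreases in $\tau$. Since $(1+(n+1)z)^{-1/(n+1)}\geq1-z$ for $z\geq0$, we have $0\leq r-s(r,\tau)\leq a\tau/r$. Write $x=re$ with $|e|=1$. The robust strategy is $P(\Psi y(b))$, where $y(x)=s(r,1)e$. The map $y$ is Lipschitz, because $s(r,1)\leq r$ and $0\leq\partial_rs(r,1)\leq2$.

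We have $\nabla\Phi(x)-\nabla\Phi(y(x))=w(r)e$, where the substitution $s=s(r,\tau)$ gives
\[
w(r)=\int_{s(r,1)}^r\phi''(s)\,ds=a\,r^{-n-3}\int_0^1\ell(s(r,\tau))\,d\tau .
\]
Hence $r^{n+3}w(r)$ is non-decreasing, so that $rw'\geq-(n+3)w$. It follows that
\[
\dv\big(\Sigma\,w(r)e\big)=\frac wr\tr\Sigma+\Big(w'-\frac wr\Big)e^\top\Sigma e\geq a\,\frac wr .
\]
The same substitution, and the fact that $\ell(s(r,\tau))$ is non-increasing in $\tau$, yield
\[
D(x,y(x))=\int_{s(r,1)}^r(r-s)\phi''(s)\,ds
\leq a^2r^{-n-4}\int_0^1\tau\,\ell(s(r,\tau))\,d\tau\leq\frac a2\,\frac wr .
\]
By \eqref{eq:gain} and \eqref{eq:stein}, $J_\beta(p^{\eta(b)})-J_\beta(p^0)\geq\frac a2\,\E_\beta[w(|b|)/|b|]>0$ for every $\beta$.
\end{proof}

\begin{remark}
Formula \eqref{eq:eta} involves neither $\Gamma$ nor $f_1$. For one stock and $\Sigma=I$, it multiplies risk aversion by $\sqrt{1+2(k-5)/|b|^2}$, whatever the position limits. The condition $a>0$ parallels the condition $\tr\Sigma>2\|\Sigma\|$ of \citet{Bock} for unconstrained quadratic loss.
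\end{remark}

\subsection{Verification Theorem}

In this subsection, $\Sigma=I$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. For $0<\varepsilon\leq1/2$ and $R\geq2$, consider the unnormalised prior
\[
\pi(\beta)=\langle\beta\rangle^{-\varepsilon}e^{-\langle\beta\rangle/R}.
\]
For $0<S\leq I$, let $m_S$ be the convolution of $\pi$ with $\mathcal N(0,S)$. The posterior mean after an observation $x$ with covariance $S$ is $x+g_S(x)$, where $g_S=S\nabla\log m_S$. Set
\begin{align*}
\delta_r&=\sup\{|g_S(x)|:\ \langle x\rangle\geq r,\ 0<S\leq I\},\\
\Delta_\psi(x,v)&=h(\psi(x+v))-h(\psi x)-P(\psi x)^\top\psi v\ \geq0 .
\end{align*}

\begin{lemma}\label{lem:blyth}
We have $\delta_r\leq1$. Suppose that, with $C$ independent of $\varepsilon$, $R$ and $r\geq1$,
\begin{equation}\label{eq:shell}
\EE\int_{r\leq\langle x\rangle<2r}\Delta_\Psi\big(x,g_{S(t)}(x)\big)\,dx\leq Cr^2\delta_r^2 .
\end{equation}
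If \eqref{eq:shell} holds with $S(t)=I$, then $p^0$ is undominated in $\mathcal A_0$. If it holds with $S(t)=\Sigma(t)$, then $\widehat p$ is undominated in $\mathcal A$.
\end{lemma}

\begin{proof}
Let $\kappa(x)=\varepsilon/\langle x\rangle+1/R$. Then $|\nabla\log\pi|\leq\kappa\leq1$. Hence $e^{-|z|}\leq\pi(x+z)/\pi(x)\leq e^{|z|}$, and also $\kappa(x+z)\leq(1+|z|)\kappa(x)$. Integrating against $\mathcal N(0,S)$ gives $m_S\asymp\pi$ and $|\nabla m_S|\leq\min\{m_S,C\kappa\pi\}$, with constants depending only on $k$. Thus
\[
\delta_r\leq\min\{1,\,C(\varepsilon/r+1/R)\}.
\]

Let $q$ be $p^0$ or $\widehat p$, according to the case, and let $\bar p$ be any strategy in the corresponding class. Draw $\beta$ from the normalised prior and condition on the information available at time $t$. If the current estimate is $x$, the conditional expected rate of $\bar p$ is at most $h(\Psi(x+g_{S(t)}(x)))$. That of $q$ equals $h(\Psi x)+P(\Psi x)^\top\Psi g_{S(t)}(x)$. Given $\Psi$, the estimate has density proportional to $m_{S(t)}$. All rates are bounded above by the integrable variable $|\theta|^2/2$, so Fubini's theorem gives
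\[
\int\big(J_\beta(\bar p)-J_\beta(q)\big)\pi(\beta)\,d\beta\leq G:=\EE\int\Delta_\Psi\big(x,g_{S(t)}(x)\big)m_{S(t)}(x)\,dx .
\]
Summing \eqref{eq:shell} over $r=2^i$, we obtain
\[
G\leq C\sum_{i\geq0}2^{-\varepsilon i}e^{-2^i/R}\big(\varepsilon^2+4^iR^{-2}\big)\leq C(\varepsilon+R^{-\varepsilon}).
\]
Hence the infimum of $G$ over $(\varepsilon,R)$ is zero.

Now suppose that $J_\beta(p)\geq J_\beta(q)$ for all $\beta$, and take $\bar p=(p+q)/2$. Then
\[
J_\beta(\bar p)-J_\beta(q)\geq\frac1{8T}\,\E_\beta\int_0^T|p-q|^2dt .
\]
All our priors are bounded below by the one with $\varepsilon=1/2$ and $R=2$. The right-hand side therefore vanishes for almost every $\beta$. By equivalence of the measures, $p=q$ under every $\mathbb P_\beta$.
\end{proof}

The next lemma produces a prescribed change of $\nabla\Phi$ at a quadratic cost.

\begin{lemma}\label{lem:move}
Suppose that $D(x+v,x)\geq\mu|v|^2$ for all $|v|\leq1$, and let $w\in\R^k$ satisfy $|w|<\mu$. Then $v\mapsto D(x+v,x)+w^\top v$ has a unique minimiser $v$ of least norm, which is Borel in $(x,w)$. It satisfies $|v|\leq|w|/\mu$, $w^\top v\leq0$ and
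\[
U(x+v,\beta)-U(x,\beta)\geq w^\top(x-\beta)-\frac{|w|^2}{4\mu}\qquad\text{for all }\beta .
\]
\end{lemma}

\begin{proof}
The function is convex, zero at the origin and positive on the unit sphere. Its minimisers therefore form a non-empty compact convex subset of the unit ball. The one of least norm is the limit of the minimisers obtained by adding $|v|^2/j$, as $j\to\infty$, so it is Borel. The first-order condition is $\nabla\Phi(x)-\nabla\Phi(x+v)=w$. It implies
\[
0\geq-D(x,x+v)=D(x+v,x)+w^\top v\geq\mu|v|^2-|w||v|\geq-\frac{|w|^2}{4\mu}.
\]
The assertions follow from this chain and \eqref{eq:gain}.
\end{proof}

Let $\bar\phi(r)$ be the average of $\Phi(re)$ over unit vectors $e$. It is an even convex function with $\bar\phi''\leq\EE|\Psi|^2$.

\begin{proposition}\label{prop:ver}
\begin{enumerate}
\item[(i)] If $\bar\phi''(r)\leq C(1+r)^{2-k}$ for almost every $r>0$, then $p^0$ is undominated in $\mathcal A_0$.
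\item[(ii)] Let $k\geq3$. Suppose that there are a non-empty open cone $\mathcal K$ and constants $c>0$, $r_0\geq1$ such that
\[
D(x+v,x)\geq c|x|^{3-k}|v|^2\qquad\text{for }x\in\mathcal K,\ |x|\geq r_0,\ |v|\leq1 .
\]
Then $p^0$ is strictly dominated in $\mathcal A_0$. If the environment is isotropic, it is strictly dominated by $p^{\eta(b)}$ for some function $\eta\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $m_I$ is radial, so $g_I(re)=g(r)e$ with $|g|\leq1$. The average of $\EE\Delta_\Psi(x,g_I(x))$ over the sphere $|x|=r$ is
\[
\bar\phi(r+g(r))-\bar\phi(r)-\bar\phi'(r)g(r)\leq C(1+r)^{2-k}g(r)^2 .
\]
Integration in polar coordinates gives \eqref{eq:shell}.

(ii) Let $\chi(x)=\chi_1(x/|x|)\chi_2(|x|)$ be smooth, non-zero and supported in $\mathcal K\cap\{|x|\geq r_0\}$, with $0\leq\chi_1,\chi_2\leq1$ and $\chi_2$ non-decreasing. Set
\[
w(x)=\frac c2\,\chi(x)|x|^{1-k}x,\qquad\text{so that}\qquad \dv w\geq\frac c2\,\chi(x)|x|^{1-k}.
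\]
Where $w(x)\neq0$, let $v(x)$ be given by Lemma \ref{lem:move} with $\mu=c|x|^{3-k}$. Elsewhere, set $v(x)=0$. We have $|w|^2/(4\mu)\leq c\chi|x|^{1-k}/16$. By \eqref{eq:stein}, the strategy $p=P(\Psi(b+v(b)))$ satisfies
\[
J_\beta(p)-J_\beta(p^0)\geq\frac{7c}{16}\,\E_\beta\big[\chi(b)|b|^{1-k}\big]>0\qquad\text{for all }\beta .
\]
If $\Phi$ is radial, then $v(x)$ is fixed by every orthogonal map that fixes $x$, so it is parallel to $x$. Since $w^\top v\leq0$ and $|v|<1\leq|x|$ where $w\neq0$, we have $x+v(x)=x/(1+\eta(x))$ with $\eta(x)\geq0$.
\end{proof}

\subsection{Geometry of the Constraint}

The curvature of $\Phi$ is governed by the growth of
\[
M(r)=\int_{|\theta|\leq r}Q(\theta)\,d\theta .
\]
Write $\Gamma_t=\{\theta:\Dist_\Gamma(\theta)\leq t\}$. We use the following result \citep[Section 4.2 and Theorem 4.5.1]{Schneider}. If $\Gamma$ is compact with non-empty interior, there are finite measures $C_0,\dots,C_{n-1}$ on its boundary such that, for bounded Borel $\zeta$,
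\begin{equation}\label{eq:steiner}
\int_{\Gamma_t\setminus\Gamma}\zeta(P\theta)\,d\theta=\frac1n\sum_{j=0}^{n-1}\binom nj t^{n-j}\int\zeta\,dC_j .
\end{equation}
Moreover, the support of $C_j$ is the closure of the union of the faces of dimension at most $j$.

\begin{proposition}\label{prop:geom}
If $\Gamma$ has non-empty interior, then $M(r)\asymp r^{n+2-\alpha}$ for large $r$. That is, $M(r)\asymp r^{n+2}$ if $\Gamma$ is unbounded, and $M(r)\asymp r^{n-\nu}$ if $\Gamma$ is bounded.
\end{proposition}

\begin{proof}
{\it Step 1: unbounded sets.} The upper bound follows from $P'\leq I$. The set $\Gamma$ contains a ray $p_0+\R_+u$ with $|u|=1$. Let $e$ be a unit vector with $e^\top u\geq1/2$, and put $h_e(r)=h(re)$. The choice $p=p_0+ru/2$ gives $h_e(r)\geq r^2/8-O(r)$, uniformly in $e$. By Taylor's formula, $\int_0^rh_e''\geq r/8-O(1)$. As $h_e''\leq1$, it follows that $\int_{r/16}^rh_e''\geq r/16-O(1)$. Hence
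\[
M(r)=\int_{|e|=1}\int_0^rs^{n+1}h_e''(s)\,ds\,de\geq cr^{n+2}.
\]

{\it Step 2: a polynomial.} From now on, $\Gamma$ is bounded. For $t>0$, let $\Theta_t(y)=Py+t(y-Py)$. Then $P\circ\Theta_t=P$. The map $\Theta_t$ is bi-Lipschitz with inverse $\Theta_{1/t}$, and it sends $\Gamma_1$ onto $\Gamma_t$. Differentiating $P\circ\Theta_t=P$ in $t$ at $t=1$ gives $P'(y)(y-Py)=0$. Thus
\[
Q=P^\top P'P\qquad\text{almost everywhere}.
\]
Differentiating in $y$ gives $P'(\Theta_ty)\,(A+t(I-A))=A$ for almost every $y$, where $A=P'(y)$. Let $a_i\in[0,1]$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. The change of variables $\theta=\Theta_ty$ yields
\begin{equation}\label{eq:poly}
\widetilde M(t):=\int_{\Gamma_t}Q\,d\theta=\int_{\Gamma_1}\sum_{i=1}^na_i\,(u_i^\top Py)^2\prod_{j\neq i}\big(a_j+t(1-a_j)\big)\,dy .
\end{equation}
So $\widetilde M$ is a polynomial with non-negative coefficients and some degree $d\leq n-1$. It is non-zero because $P'=I$ inside $\Gamma$. Since $\Gamma$ is bounded, $M(r)\asymp r^d$. It remains to prove that $d=n-\nu$.

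{\it Step 3: extreme points of different norms.} We show that $d<n-1$ forces all extreme points to have the same norm. Let $F=|P|^2/2$. Then $\nabla F=P'P$ and $|\nabla F|^2\leq Q\,\dv P$. As $P$ is bounded, the divergence theorem gives $\int_{|\theta|\leq r}\dv P\leq Cr^{n-1}$. If $d<n-1$, the Cauchy--Schwarz inequality shows that $F_r(\theta)=F(r\theta)$ satisfies
\[
\int_{|\theta|\leq1}|\nabla F_r|=r^{1-n}\int_{|\theta|\leq r}|\nabla F|\leq Cr^{(d-n+1)/2}\longrightarrow0 .
\]
Let $s_\Gamma$ be the support function of $\Gamma$. The point $P(r\theta)$ maximises $p^\top\theta-|p|^2/(2r)$ over $\Gamma$, so it converges to $\nabla s_\Gamma(\theta)$ wherever this gradient exists. By bounded convergence, $|\nabla s_\Gamma|^2$ has zero distributional gradient in the unit ball, and is therefore constant there almost everywhere. The gradient $\nabla s_\Gamma$ is homogeneous of degree zero and continuous on its domain, and its values are exactly the exposed points of $\Gamma$. Thus all exposed points have the same norm. By Straszewicz's theorem, they are dense in the extreme points, which proves the claim.

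{\it Step 4: extreme points of common norm $\rho$.} Now $|p|\leq\rho$ on $\Gamma$. If $Py$ is extreme, then $F$ is maximal at $y$. In that case $APy=0$, and the integrand in \eqref{eq:poly} vanishes. Otherwise, $Py$ lies in the relative interior of a face of dimension at least $\nu$. The normal cone is constant on that relative interior, so $P(y+v)=Py+v$ for small $v$ parallel to the face. At least $\nu$ of the $a_j$ then equal one. Hence $d\leq n-\nu$, which settles the case $\nu=n$.

Let $\nu<n$, and set $\zeta=\rho^2-|P|^2\geq0$ and $\Lambda(t)=\int_{\Gamma_t}\zeta\,d\theta$. A relative interior point of a $\nu$-dimensional face has norm less than $\rho$ and belongs to the support of $C_\nu$. By \eqref{eq:steiner}, $\Lambda$ is therefore a polynomial of degree at least $n-\nu$. The preceding paragraph shows that $\dv P\geq1$ almost everywhere on $\{\zeta>0\}$. Therefore
\[
2Q=\zeta\dv P-\dv(\zeta P)\geq\zeta-\dv(\zeta P).
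\]
Multiply by $(1-\Dist_{\Gamma_t})^+$ and integrate by parts to obtain
\[
2\widetilde M(t+1)\geq\Lambda(t)-\rho\big(\Lambda(t+1)-\Lambda(t)\big).
\]
The right-hand side has the same leading term as $\Lambda$. Hence $d\geq n-\nu$.
\end{proof}

\subsection{The Critical Dimension}

We now transfer Proposition \ref{prop:geom} to $\Phi$.

\begin{lemma}\label{lem:curv}
Under Assumption \ref{ass:env}, $\bar\phi''(r)\leq C(1+r)^{-\alpha}$ for almost every $r>0$. Moreover, there are a non-empty open cone $\mathcal K$ and constants $c>0$, $r_0\geq1$ such that
\begin{equation}\label{eq:lower}
D(x+v,x)\geq c|x|^{-\alpha}|v|^2\qquad\text{for }x\in\mathcal K,\ |x|\geq r_0,\ |v|\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
Write the affine hull of $\Gamma$ as $p_0+L$, with $p_0\perp L$. Replace $\Gamma$ by $\Gamma-p_0\subset L$, and project the columns of $\Psi$ onto $L$. This changes $\Phi$ by an affine function and preserves Assumption \ref{ass:env}, with $\dim L$ in place of $n$. It also preserves $\alpha$, since $|p|^2=|p_0|^2+|p-p_0|^2$ on $\Gamma$. We may thus assume that $\Gamma$ has non-empty interior.

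For $x\neq0$, the vector $\Psi x$ has a density. By Fubini's theorem, the second derivative of $\Phi$ along any line with direction $v$ is therefore given, at almost every point $x$ of that line, by
\[
H(x,v)=\EE\big[(\Psi v)^\top P'(\Psi x)\,\Psi v\big].
\]
For a unit vector $e$, the density of $\Psi e$ at $u$ is at most $C(1+|u|)^{-n-3}$. For $r\geq1$, Proposition \ref{prop:geom} gives
\[
H(re,e)=r^{-2}\,\EE\,Q(r\Psi e)\leq Cr^{-n-2}\sum_{i\geq0}2^{-i(n+3)}M(2^ir)\leq Cr^{-\alpha}.
\]
Since $\bar\phi''$ is bounded, the first assertion follows.

Next, let $f\geq c$ on the ball of radius $3\delta$ about a matrix $\psi_0$ with a non-trivial kernel. Consider the non-empty open set of unit vectors $e$ with $|\psi_0e|<\delta$, and let $\Pi_e=I-ee^\top$. Then $f\geq c$ at all matrices
\[
\psi=ue^\top+\psi_0\Pi_e+\psi',\qquad |u|\leq\delta,\quad|\psi'|\leq\delta,\quad\psi'e=0 .
\]
Write $v=se+v'$ with $v'\perp e$. For a matrix $A\geq0$, let $|z|_A^2=z^\top Az$. The average of $|\psi v|_A^2$ over $\psi'$ equals
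\[
|su+\psi_0v'|_A^2+c_1|v'|^2\tr A,
\]
where $c_1>0$ depends only on $\delta$, $n$ and $k$. This is at least $c|v|^2|u|_A^2$, because
\[
s^2|u|_A^2\leq2|su+\psi_0v'|_A^2+2|\psi_0|^2|v'|^2\tr A
\qquad\text{and}\qquad |u|_A^2\leq\delta^2\tr A .
\]
Take $A=P'(ru)$ and integrate over $u$. For large $r$, we obtain
\[
H(re,v)\geq c|v|^2r^{-n-2}M(\delta r)\geq c|v|^2r^{-\alpha}.
\]
Taylor's formula now gives \eqref{eq:lower} on $\mathcal K=\{x:|\psi_0x|<\delta|x|/2\}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:env} hold, and let $\Gamma$ be any closed convex set with more than one point.
\begin{enumerate}
\item[(i)] If $k<k_*(\Gamma)$, then $p^0$ is undominated in $\mathcal A_0$.
\item[(ii)] If $k\geq k_*(\Gamma)$, then $p^0$ is strictly dominated in $\mathcal A_0$. If also the environment is isotropic and $\Sigma$ is a multiple of the identity, it is strictly dominated by a robust strategy $p^{\eta(b)}$.
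\end{enumerate}
\end{theorem}

\begin{proof}
Normalise to $\Sigma=I$; this preserves isotropy when $\Sigma$ is a multiple of the identity. In case (i) we have $-\alpha\leq2-k$, and in case (ii) we have $-\alpha\geq3-k$ and $k\geq3$. Combine Lemma \ref{lem:curv} with Proposition \ref{prop:ver}.
\end{proof}

\begin{remark}
Every polytope has an edge, so $k_*=6$. To see where this number comes from, consider a signal of strength $r$. The investor is then at a vertex, except with probability of order $1/r$. When she is on an edge, only a fraction of order $1/r$ of the signal acts along it. Rescaling the signal thus meets a curvature of order $r^{-3}$, which adds three to Stein's dimension.
\end{remark}

\begin{remark}
For the volatility cap $\Gamma=\{|p|\leq\rho\}$, we have $k_*=n+5$. So the bound $k\geq n+5$ in Theorem \ref{thm:robust} cannot be lowered, even with strategies in $\mathcal A_0$ that are not of robust form. Now add the restrictions $p_1,\dots,p_j\geq0$, with $j<n$. All extreme points stay on the sphere, and the smallest face of positive dimension has dimension $n-j$. Hence $k_*=n+5-j$. Every value from $6$ to $n+5$ occurs, and each of these short-selling bans lowers the critical dimension by one.
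\end{remark}

\subsection{Continuous Learning}

We now let the investor update her estimate and allow every strategy in $\mathcal A$ as a competitor.

\begin{assumption}\label{ass:learn}
Under $\EE$, the joint law of $(\Psi(t),\Sigma(t))$ is bounded below by a positive multiple of Lebesgue measure near some point $(0,S_0)$, with $S_0$ positive definite. Here $\Sigma(t)$ is regarded as an element of the space of symmetric matrices.
\end{assumption}

\begin{lemma}
Assumptions \ref{ass:env} and \ref{ass:learn} hold if the entries of $\Psi$ are independent, centred, non-degenerate stationary Ornstein--Uhlenbeck processes.
\end{lemma}

\begin{proof}
Assumption \ref{ass:env} is immediate. Fix $t_0\in(0,T)$ and a smooth matrix path $g$ such that $g(t_0)=0$ and $G=\int_0^{t_0}g^\top g\,ds$ is invertible. Let $E$ be the span of the constant paths and the paths $gA$, $A\in\R^{k\times k}$. This finite-dimensional space lies in the Cameron--Martin space of $\Psi$. Hence $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ is a non-degenerate Gaussian vector in $E$ and $\Psi_2$ is an independent centred continuous Gaussian process. Every uniform neighbourhood of zero has positive probability for $\Psi_2$.

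Consider the map $\Psi_1\mapsto(\Psi(t),\int_0^t\Psi^\top\Psi\,ds)$. At $(\Psi_1,\Psi_2,t)=(g,0,t_0)$, its derivative sends $gA$ to $(0,GA+A^\top G)$, and sends a constant path $\psi$ to a pair with first entry $\psi$. The derivative is therefore onto. The map is quadratic, with coefficients continuous in $(\Psi_2,t)$, so the inverse function theorem applies uniformly for $(\Psi_2,t)$ near $(0,t_0)$. For these values, the image of the law of $\Psi_1$ is at least a fixed multiple of Lebesgue measure on a fixed neighbourhood of $(0,G)$. Integrate over $(\Psi_2,t)$ and apply the local diffeomorphism $A\mapsto(\Sigma^{-1}+A)^{-1}$.
\end{proof}

\begin{theorem}\label{thm:learn}
Let $\widehat k=3$ if $\Gamma$ is unbounded, and $\widehat k=4$ if $\Gamma$ is bounded.
\begin{enumerate}
\item[(i)] If $k<\widehat k$, then $\widehat p$ is undominated in $\mathcal A$.
\item[(ii)] If $k\geq\widehat k$ and Assumption \ref{ass:learn} holds, then $\widehat p$ is strictly dominated in $\mathcal A$.
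\end{enumerate}
\end{theorem}

\begin{proof}
We normalise to $\Sigma=I$, which preserves Assumption \ref{ass:learn}.

{\it Step 1: proof of (i).} We verify \eqref{eq:shell}. For $k\leq2$, it follows from $\Delta_\psi(x,v)\leq|\psi|^2|v|^2/2$. Let $\Gamma$ be bounded and $k=3$. Put $F(x)=h(\psi x)$ and $\delta=\sqrt k\,\delta_r$. Any $v$ with $|v|\leq\delta_r$ lies in the convex hull of the points $\pm\delta e_i$, where the $e_i$ are the coordinate vectors. As $\Delta_\psi(x,\cdot)$ is convex and non-negative,
\[
\Delta_\psi(x,v)\leq\sum_{i=1}^k\big(F(x+\delta e_i)+F(x-\delta e_i)-2F(x)\big).
\]
The integral of the right-hand side over $\{|x|\leq2r\}$ is at most
\[
\delta^2\int_{|x|\leq2r+\sqrt k}\dv\nabla F\,dx\leq C|\psi|\,r^{k-1}\delta_r^2 ,
\]
since $|\nabla F|\leq C|\psi|$. This gives \eqref{eq:shell}.

{\it Step 2: reduction of (ii).} Let $\mu_0$ be the uniform law on a small ball about $0$ in $\R^{n\times k}$. Let $\lambda$ be the uniform law on a small closed ball of positive definite matrices about $S_0$. For some $c_0>0$, the measure $c_0\,\mu_0\otimes\lambda$ has a density $\omega\in[0,1]$ with respect to the law of $(\Psi(t),\Sigma(t))$.

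Let $\Phi_0$, $D_0$ and $U_0$ be defined with $\mu_0$ as the law of $\Psi$. Then $\Phi_0(x)=\phi(|x|)$ is radial. By Lemma \ref{lem:curv} and rotation invariance, $D_0$ satisfies \eqref{eq:lower} for all $|x|\geq r_0$.

Given a Borel map $(S,x)\mapsto y_S(x)$ with $|y_S(x)|\leq|x|+1$, define
\[
p(t)=(1-\omega)\,\widehat p(t)+\omega\,P\big(\Psi(t)\,y_{\Sigma(t)}(b(t))\big),\qquad\omega=\omega(\Psi(t),\Sigma(t)).
\]
Then $p\in\mathcal A$. The objective is concave, and $b(t)\sim\mathcal N(\beta,\Sigma(t))$ given $\Psi$. Hence, with $Z\sim\mathcal N(\beta,S)$,
\begin{equation}\label{eq:thin}
J_\beta(p)-J_\beta(\widehat p)\geq c_0\int\E\big[U_0(y_S(Z),\beta)-U_0(Z,\beta)\big]\,\lambda(dS).
\end{equation}
It suffices to make the right-hand side positive for all $\beta$. Fix a smooth radial function $\chi$, non-decreasing in $|x|$, with $\chi=0$ for $|x|\leq1$ and $\chi=1$ for $|x|\geq2$. We always take $y_S(x)=x$ for $|x|\leq r_0$.

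{\it Step 3: $\Gamma$ unbounded and $k\geq3$.} Here $\alpha=0$. Let $y_S(x)=x+v$, where $v$ is given by Lemma \ref{lem:move} for $w=\varepsilon\chi(x/r_0)S^{-1}x/|x|^2$. By \eqref{eq:stein}, the integrand in \eqref{eq:thin} is at least
\[
\big((k-2)\varepsilon-C\varepsilon^2\big)\,\E\big[\chi(Z/r_0)|Z|^{-2}\big].
\]
This is positive for small $\varepsilon$.

{\it Step 4: $\Gamma$ bounded and $k\geq4$, first-order gain.} For a unit vector $e$, let $\Pi_e=I-ee^\top$ and $K(e)=\int S\,\Pi_eS\,\lambda(dS)$. For $z\neq0$, the vectors $Sz$ fill a set with non-empty interior, so $z^\top K(e)z=\int|\Pi_eSz|^2\lambda(dS)>0$. Thus $K(e)^{-1}$ is smooth in $e$.

For $R\geq2r_0$, write $\langle x\rangle_R=(R^2+|x|^2)^{1/2}$ and $e=x/|x|$, and define
\begin{align*}
V(x)&=\chi(x/r_0)\,\langle x\rangle_R^{-3}\,x,\\
w_S(x)&=\big[(1-\chi(x/R))S^{-1}+\chi(x/R)\,\Pi_eSK(e)^{-1}\big]V(x).
\end{align*}
Then $Sw_S=V+V_S$, where
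\[
V_S=\chi(x/R)\big(S\,\Pi_eSK(e)^{-1}-I\big)V,\qquad\int V_S\,\lambda(dS)=0 .
\]
In this step, constants do not depend on $R$, $S$ or $\beta$.

We have $\dv V\geq(k-3)\chi(x/r_0)\langle x\rangle_R^{-3}$. The event $\{2r_0\leq|Z-\beta|\leq3r_0,\ \beta^\top(Z-\beta)\geq0\}$ has probability bounded below, and on it $|Z|\geq2r_0$. Hence $\E[\dv V(Z)]\geq c\langle\beta\rangle_R^{-3}$.

By scaling, the second derivatives of $V_S$ are bounded by $C\langle x\rangle_R^{-4}$. Since $\langle\beta\rangle_R\leq(1+|z|)\langle\beta+z\rangle_R$, the mean value theorem gives
\[
\big|\E[\dv V_S(Z)]-\dv V_S(\beta)\big|\leq C\langle\beta\rangle_R^{-4}.
\]
The term $\dv V_S(\beta)$ integrates to zero against $\lambda$. Using \eqref{eq:stein} and fixing $R$ large enough, we conclude that
\begin{equation}\label{eq:first}
\int\E\big[w_S(Z)^\top(Z-\beta)\big]\lambda(dS)\geq c\langle\beta\rangle_R^{-3}\qquad\text{for all }\beta .
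\end{equation}

{\it Step 5: second-order cost.} Constants may now depend on $R$. For $r_0<|x|\leq2R$, let $y_S(x)=x+v$, with $v$ given by Lemma \ref{lem:move} for $w=\varepsilon w_S(x)$ and small $\varepsilon$.

For $r=|x|>2R$, the vector $w_S(x)$ is orthogonal to $x$, and $|w_S(x)|\leq Cr^{-2}$. Moreover, $c\leq\phi'(r)\leq C$, by \eqref{eq:lower} and the boundedness of $\Gamma$. Let $y=y_S(x)$ be the vector of length $r$ in the direction of $\nabla\Phi_0(x)-\varepsilon w_S(x)$. Its angle $\vartheta$ with $x$ satisfies $1-\cos\vartheta\leq C\varepsilon^2r^{-4}$, and
\[
\nabla\Phi_0(y)=\big(\nabla\Phi_0(x)-\varepsilon w_S(x)\big)\cos\vartheta,\qquad
D_0(x,y)=r\phi'(r)(1-\cos\vartheta).
\]
By \eqref{eq:gain} and Lemma \ref{lem:move}, we therefore have, for all $x$,
\[
U_0(y_S(x),\beta)-U_0(x,\beta)\geq\varepsilon\,w_S(x)^\top(x-\beta)-C\varepsilon^2\langle x\rangle_R^{-3}(1+|x-\beta|).
\]
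Together with \eqref{eq:first}, this bounds the right-hand side of \eqref{eq:thin} below by $(c\varepsilon-C\varepsilon^2)\langle\beta\rangle_R^{-3}$. A small $\varepsilon$ completes the proof.
\end{proof}

\begin{remark}
Consumption can be added for a logarithmic investor with a constant discount rate and a positive weight on terminal wealth. Her objective splits into two parts. The first involves only the consumption-wealth ratio, and its maximiser over a closed interval does not depend on $\beta$. The second is $J_\beta$ with a positive continuous time weight. Such a weight changes $\EE$ by bounded factors, so the critical dimensions are the same.
\end{remark}

\section{Special Case of Predictive Regressions}\label{sec:special}

In this section, each stock has its own intercept and its own slopes on $l\geq1$ common predictors:
\begin{equation}\label{eq:reg}
\theta(t)=B\bar\xi(t),\qquad\bar\xi(t)=(1,\xi_1(t),\dots,\xi_l(t))^\top .
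\end{equation}
The parameter $\beta$ consists of the $k=n(l+1)$ entries of $B$. Regressions with position limits are standard in empirical work; see, for example, \citet{CT}. Assumption \ref{ass:env} fails here, because $\Psi$ lies in a proper affine subspace. For polytopes, the critical dimension is nevertheless unchanged.

\begin{theorem}\label{thm:reg}
In model \eqref{eq:reg}, suppose that $\EE|\xi|^2<\infty$ and that the law of $\xi$ under $\EE$ is bounded below by a positive multiple of Lebesgue measure on some ball. Let $\Gamma$ be a bounded polytope with non-empty interior. Then $p^0$ is undominated in $\mathcal A_0$ if $n(l+1)\leq5$, and strictly dominated in $\mathcal A_0$ if $n(l+1)\geq6$.
\end{theorem}

\begin{proof}
{\it Step 1: $k\leq5$.} Normalise to $\Sigma=I$. For $k\leq2$, Proposition \ref{prop:ver}(i) applies directly. Otherwise $k\geq n+2$, so the projection of a uniform unit vector $e\in\R^k$ onto an $n$-dimensional subspace has a bounded density. The singular values of $\Psi$ are comparable to $s=|\bar\xi|\geq1$. Given $\xi$, the vector $\Psi e$ therefore has a density at most $Cs^{-n}$, supported in a ball of radius $Cs$. For $r\geq1$, Proposition \ref{prop:geom} gives
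\[
\bar\phi''(r)\leq Cr^{-2}\,\EE\big[(rs)^{-n}M(Crs)\big]\leq Cr^{-3}.
\]
Proposition \ref{prop:ver}(i) applies again.

{\it Step 2: a line that visits enough edges.} We claim that a polytope of dimension $j$ admits a line $z(s)=z_0+sz_1$ along which $j+1$ affinely independent vertices each occur as the unique maximiser of $p^\top z(s)$. This is trivial for $j=0$. For the induction, take such a line for a facet, with the relevant values of $s$ negative. Let $u$ be an outer normal of the facet, and replace $z(s)$ by $z(s)-Asu$ with $A$ large. At the old values of $s$, the same vertices are unique maximisers over the whole polytope. At $s=1$, all maximising vertices lie off the facet. A small perturbation makes one of them unique, which proves the claim.

The property is open in $(z_0,z_1)$. For $\Gamma$, we may thus assume that the line avoids all normal cones of codimension at least two and is transversal to those of codimension one. Successive maximisers are then joined by edges. Hence there are edges $F_i=p_i+[0,\ell_i]u_i$, $i=1,\dots,n$, whose unit directions $u_i$ span $\R^n$, such that the line crosses the relative interior of the normal cone $N_i$ of $F_i$ at some $s_i$. After reparametrising the line, $|s_i|<1$.

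{\it Step 3: $k\geq6$.} Up to constants, the hypothesis of Proposition \ref{prop:ver}(ii) is invariant under invertible linear changes of the parameter. Indeed, the bound $|v|\leq1$ can be replaced by any other fixed bound, since $D(x+tv,x)\geq tD(x+v,x)$ for $t\geq1$. We may therefore use $B$ as the coordinate. After an affine change of $\xi$, we may also assume that its law is at least a multiple of Lebesgue measure on $[-1,1]^l$.

Let $B_0=(z_0,z_1,0,\dots,0)$, and consider $B=rB'$ with $B'$ close to $B_0$ and $r$ large. There is a fixed ball $O_i\subset[-1,1]^l$ about $(s_i,0,\dots,0)$ on which the component of $B\bar\xi-p_i$ orthogonal to $u_i$ lies in $\operatorname{ri}N_i$, for all such $B$. On the set
\[
\big\{\xi\in O_i:\ 0<u_i^\top(B\bar\xi-p_i)<\ell_i\big\},
\]
the point $B\bar\xi$ is interior to $F_i+N_i$, so $P'(B\bar\xi)=u_iu_i^\top$. By transversality, this set contains a rectangular box with one side $c/r$ and all other sides $c$.

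On this box, the mean square of an affine function is at least the square of its central value plus $cr^{-2}$ times the squared norm of its gradient. Hence the integral of $(z^\top\bar\xi)^2$ over the box is at least $cr^{-3}|z|^2$, for every $z\in\R^{l+1}$. As $h$ is convex, the remaining values of $\xi$ contribute non-negatively. The second derivative of $\Phi$ at $B$ in a direction $V$ is therefore at least
\[
cr^{-3}\sum_{i=1}^n|V^\top u_i|^2\geq cr^{-3}|V|^2 .
\]
Taylor's formula gives \eqref{eq:lower} with $\alpha=3$ on a smaller open cone about $B_0$. Since $k\geq6$, Proposition \ref{prop:ver}(ii) applies.
\end{proof}

Suppose, for example, that short-selling and borrowing are both prohibited. With one stock, the plug-in strategy is undominated with up to four predictors and dominated with five or more. With two stocks, it is dominated from two predictors on. With three or more stocks, one predictor is enough.

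\section{Conclusions}\label{sec:concl}

In a linear model with Gaussian estimates and an independent, non-degenerate stochastic environment, we have determined for every closed convex constraint when the plug-in strategy is dominated. An unbounded constraint leaves Stein's dimension at three. A bounded constraint raises it to $5+\nu$ when the estimate is fixed, and to four when the investor learns. In the isotropic case with a fixed estimate, the homothetic robust strategy achieves the improvement whenever one exists. Its ambiguity aversion is then computed from the data, and the improvement is measured by the investor's own ambiguity-neutral criterion.

Several cases remain outside these results. We have not treated unknown volatility, or predictors that are correlated with returns and create a hedging demand. For $\gamma\neq1$, our criterion averages certainty-equivalent rates, and we make no claim about unconditional expected power utility. Finally, the theorems show that a uniform improvement exists but do not determine its largest possible size.

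\end{document}
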